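# Minimax Transition Ratio Estimation over Finite Classes Using Unpaired Real and Simulated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy can be evaluated for a real robot by reweighting simulated trajectories with the ratio of real to simulated transition probabilities. Katdare, Liu and Driggs-Campbell estimate this ratio as a quotient of two learned density ratios and state an $n^{-1/4}$ error bound. However, the denominator, a state-action ratio, can be far more complex than the quotient, and learning it consumes real data. We determine how much of this cost is necessary.

Suppose that all ratios are bounded above and below, that the transition ratio lies in a known finite class $\mathcal Z$, and that we observe $n$ real and $m\ge n$ simulated independent transitions. If the state-action ratio is otherwise arbitrary on $S\ge 20\log_2|\mathcal Z|$ state-action pairs, the minimax squared $L_2$ error has order

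$$\min\Big\{1,\ \frac{\log|\mathcal Z|}{n}+\frac{\sqrt{S\log|\mathcal Z|}}{n^{1/4}m^{3/4}}\Big\}.$$

If it lies in a known finite class $\mathcal G$, the second summand becomes $\log|\mathcal G|/m$. Both rates are worst cases over classes of the given sizes and are tight up to constants. In the first model we also find the $L_1$ rate, and show that it is the optimal policy evaluation rate for one-step episodes and two candidate ratios.

## I. Introduction

Reinforcement learning (RL) policies for robots are usually developed in simulators. Simulated data are cheap but come from the wrong dynamics, while real data are scarce. A method that combines them should be judged by how much it needs of each.

Off-environment evaluation [1] combines them through the transition ratio $\zeta^*=\mathcal P_{te}(s'|s,a)/\mathcal P_{tr}(s'|s,a)$. The two datasets are unpaired, since they visit different state-action pairs with different frequencies. The method of [1] therefore learns one density ratio on $(s,a,s')$ and a second on $(s,a)$, and divides. Its analysis requires both to be accurate, and its Gridworld experiment needs more samples as the grid grows.

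The second ratio is a nuisance. It reflects how the data were collected, and it can be complicated even when the mismatch is known to be one of two functions. We ask whether its cost can be avoided, and which dataset must bear it.

We work with bounded ratios, a known finite class containing $\zeta^*$, and independent transitions, at least as many simulated as real. In this setting we make four contributions.

1. For a tabular state-action ratio on $S$ pairs, we find the minimax $L_2$ and $L_1$ errors up to constants, provided $S\ge20\log_2|\mathcal Z|$. With two candidates, small constant error is attainable in the worst case exactly when $n\gtrsim1$ and $nm^3\gtrsim S^2$.
2. For a state-action ratio in a finite class $\mathcal G$, we show that $\log|\mathcal G|$ can be paid for entirely with simulated data, and that for some classes it must be paid.
3. We construct pairs of MDPs in which an unknown data collection policy hides the model mismatch. They give the lower bounds, and show that some restriction on the state-action ratio is necessary.
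4. We transfer the tabular bounds to policy evaluation, with matching rates for one-step episodes and two candidates.

Earlier work is discussed in Section II, and notation is fixed in Section III. Section IV gives the estimators and Section V their guarantees. Section VI presents the hard example and the resulting sample sizes, and Section VII concludes. All proofs appear in the Supplementary Materials that follow.

## II. Related Work

Our question connects density ratio estimation with causal inference and distribution testing.

### A. Model Mismatch and Covariate Shift

Nguyen, Wainwright and Jordan [2] developed the convex risk used in [1]. Rates for a single density ratio are well understood, and [3] gives recent minimax results with unequal sample sizes. The quotient of two learned ratios also appears in off-dynamics RL [4], [5]. The follow-up [6] to [1] learns occupancy ratios, and still estimates a state-action ratio from real data.

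For fixed finite classes, improving $n^{-1/4}$ to $n^{-1/2}$ in $L_2$ is routine, but the complexity of the denominator is then still divided by $n$. We determine the separate roles of $n$ and $m$, for which we know of no earlier minimax analysis.

Kim et al. [7] showed that a predictor that is multiaccurate against a class of density ratios transfers to the populations described by that class. Our second estimator uses this idea, together with the Prod update [8] and selection by pairwise tests as in [9].

### B. Off-Policy Evaluation and Distribution Testing

The closest statistical result is due to Zeng et al. [10]. For a homogeneous treatment effect with $S$ covariate values and groups of comparable size, they attain squared error $1/n+S/n^2$. Our squared $L_1$ rate has this form when $m=n$ and $|\mathcal Z|=2$. When $m\gg n$, it can be smaller than what matching real to simulated transitions allows.

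Lee, Cha and Kim [11] prove that conditional two-sample testing is impossible with an unrestricted continuous covariate. Gerber and Polyanskiy [12] find tradeoffs between real and simulated data when one of two simulators is exactly right. There, using the fewest possible real samples requires enough simulation to learn the simulators. In our problem, $S^{2/3}$ simulated transitions suffice at constant accuracy.

That exponent is familiar from closeness testing [13], [14], from which we borrow the device of hiding light elements among heavy ones. Correlated random perturbations of a policy and an outcome law are standard in semiparametric lower bounds [15]. Estimating a squared conditional mean from two samples is the double sampling of [16].

## III. Preliminaries

This section describes the data and the estimator of [1].

### A. MDPs and Data

A training MDP and a testing MDP share their states, actions, initial distribution $S_0$, discount $\gamma\in(0,1]$ and known reward $r$, with $|r|\le1$. Their transition kernels $\mathcal P_{tr}$ and $\mathcal P_{te}$ are unknown. Write $x=(s,a)$ and $z=(x,s')$.

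Real transitions have law $P$ and simulated transitions have law $Q$. Given $x$, their next states follow $\mathcal P_{te}$ and $\mathcal P_{tr}$ respectively. If $g^*$ is the ratio of the two marginals of $x$, then

$$\frac{dP}{dQ}(z)=g^*(x)\,\zeta^*(z),\qquad \mathbb E_Q[\zeta^*\mid x]=1. \tag{3.1}$$

Norms $\|\cdot\|_p$ are taken in $L_p(Q)$. The bounds in [1] are stated in the supremum norm, but $L_1$ is enough for evaluation.

### B. Importance Sampling

The value of a policy $\pi$ over $T$ transitions is

$$J_{\mathcal P_{te}}(\pi)=\mathbb E_{\mathcal P_{tr},\pi}\Big[\sum_{t=0}^{T}\gamma^t r(s_t,a_t)\prod_{k<t}\zeta^*(s_k,a_k,s_{k+1})\Big]. \tag{3.2}$$

Substituting an estimate $\hat\zeta$ and averaging over simulated rollouts gives an estimate $\hat J$.

### C. Estimating the Importance Sampling Factor

The risk $\mathbb E_Qf-\mathbb E_P\log f$ is minimized at $f=dP/dQ$ [2]. In [1], it is minimized once over functions of $z$ and once over functions of $x$. This estimates $g^*\zeta^*$ and $g^*$, whose quotient estimates $\zeta^*$.

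## IV. Transition Ratio Estimation Without the Denominator

We give two estimators, neither of which estimates $g^*$. Throughout, all ratios take values in $[\nu,\mu]$, $\delta\in(0,1)$ is a failure probability, and $L=\log(|\mathcal Z|/\delta)$.

### A. Methodology

For a candidate $\zeta$, put $u=\zeta-\zeta^*$. Taylor's theorem gives, pointwise,

$$\zeta^*\log\frac{\zeta^*}{\zeta}\ge\frac{u^2}{2\mu}-u,\qquad \Big|\log\frac{\zeta^*}{\zeta}\Big|\le\frac{|u|}{\nu}. \tag{4.1}$$

Consequently,

$$\mathbb E_P\log\frac{\zeta^*}{\zeta}\ge\frac{\nu}{2\mu}\|u\|_2^2-\mathbb E_Q[g^*u]. \tag{4.2}$$

The last term vanishes if $\mathbb E_Q[\zeta\mid x]=1$. Thus the only obstacle to maximum likelihood on real data is that a wrong candidate need not be normalized. The authors of [1] remark that their networks are not constrained to be normalized. Normalization is a property of the simulator, so simulated data can control this term.

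### B. Estimating $\zeta$ with a Tabular State-Action Ratio

Suppose $g^*$ is constant on each of $S$ known cells that partition the state-action space.

**Algorithm 1.** Put $n'=n/(8\mu)$ and $m'=m/8$.

1. Take two real batches of size $\mathrm{Poi}(n')$ and four simulated batches of size $\mathrm{Poi}(m')$, disjoint and with independent sizes. If the data run out, return any candidate.
2. In each cell, pair the first real batch with the first simulated batch, in order, until one is exhausted. Call the set of pairs $\mathcal C$.
3. Pair the second and third simulated batches in the same way, giving $\mathcal N$.
4. Let $\mathcal U$ contain the transitions of the second real batch whose cell is not visited by the fourth simulated batch.
5. With $\tau=\min\{1,(L/S)^{1/2}(m/n)^{3/4}\}$, return a minimizer over $\mathcal Z$ of

$$\mathcal L(\zeta)=\sum_{(z,\tilde z)\in\mathcal C}\big[\zeta(\tilde z)-\log\zeta(z)\big]+\sqrt{\frac nm}\sum_{(\tilde z,\tilde z')\in\mathcal N}(\zeta(\tilde z)-1)(\zeta(\tilde z')-1)-\tau\sum_{z\in\mathcal U}\log\zeta(z).$$

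The first sum is the risk of [2] on matched transitions. The second penalizes failure of normalization. The third uses real data from cells where matching is unlikely, at a weight small enough for the penalty to offset its bias.

### C. Estimating $\zeta$ with a Function Class

Now suppose that a finite class $\mathcal G$ models $g^*$. Write $z_i$ for real transitions and $\tilde z_t$ for simulated ones.

**Algorithm 2.** Put $B=8\mu/\nu$. For each ordered pair $(\zeta,\zeta')\in\mathcal Z^2$, set $u=\zeta'-\zeta$ and proceed as follows.

1. Give weight 1 to each function $h=\pm g$, for $g\in\mathcal G$.
2. For $t=1,\dots,m$, let $f_t$ be $B$ times the weighted mean of these functions. Set $e_t=u(\tilde z_t)-f_t(\tilde x_t)$, and multiply the weight of each $h$ by $1+h(\tilde x_t)e_t/(8B\mu^2)$.
3. With $\bar f=\frac1m\sum_tf_t$, compute
$$\mathcal T(\zeta,\zeta')=\frac1n\sum_{i=1}^n\Big[\log\frac{\zeta'(z_i)}{\zeta(z_i)}-\bar f(x_i)\Big].$$

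Return a candidate $\zeta$ minimizing $\max_{\zeta'}\mathcal T(\zeta,\zeta')$.

## V. Error Analysis

We bound the error of both estimators and give matching lower bounds. Positive constants $c,C$ depend only on $\nu,\mu$ and may change between occurrences.

### A. Estimation Error

**Assumption V.1.** For known $0<\nu<1<\mu$, the function $g^*$ and all members of $\mathcal Z$ and $\mathcal G$ take values in $[\nu,\mu]$.

**Assumption V.2.** The class $\mathcal Z$ is known and finite, $|\mathcal Z|\ge2$, and $\zeta^*\in\mathcal Z$.

**Assumption V.3.** We observe $n$ draws from $P$ and $m\ge n$ draws from $Q$, all independent.

Define

$$R_2(L)=\min\Big\{1,\ \frac Ln+\frac{\sqrt{SL}}{n^{1/4}m^{3/4}}\Big\},\qquad R_1(L)=\min\Big\{R_2(L),\ \frac Ln+\frac{SL}{nm}\Big\}.$$

**Theorem V.1.** Suppose Assumptions V.1–V.3 hold and $g^*$ is constant on each of $S$ known cells. With probability at least $1-\delta$, Algorithm 1 satisfies

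$$\|\hat\zeta-\zeta^*\|_p^2\le C\,R_p(L)\qquad(p=1,2).$$

The state space may be continuous, and $\zeta^*$ and the dynamics may vary within a cell.

**Theorem V.2.** Let $D\ge1$, $S\ge20D$ and $m\ge n\ge1$ be integers, and let $p\in\{1,2\}$. There are a class $\mathcal Z$ of size $2^D$ and a family of instances with at most $S$ state-action pairs, satisfying Assumptions V.1–V.3, with the following property. Every estimator, on some instance, has

$$\|\hat\zeta-\zeta^*\|_p^2\ge c\,R_p(D)$$

with probability at least $1/4$.

**Theorem V.3.** Under Assumptions V.1–V.3, for any finite $\mathcal G$, Algorithm 2 satisfies

$$\|\hat\zeta-\zeta^*\|_2^2\le C\Big(\frac Ln+\frac{\log|\mathcal G|}{m}+\min_{g\in\mathcal G}\|g-g^*\|_2^2\Big)$$

with probability at least $1-\delta$.

Conversely, let $D\ge1$, $M\ge2$ and $m\ge n\ge1$ be integers. There are classes with $|\mathcal Z|\le2^D$ and $|\mathcal G|\le M$ such that every estimator has

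$$\|\hat\zeta-\zeta^*\|_2^2\ge c\min\Big\{1,\ \frac Dn+\frac{\log M}{m}\Big\}$$

with probability at least $1/4$, on some instance that satisfies the assumptions and has $g^*\in\mathcal G$.

In the lower bounds, the estimator may be randomized, return a function outside $\mathcal Z$, and choose its simulator actions adaptively. It cannot choose or restore simulator states. It is not given the real data collection policy or, in Theorem V.2, the initial distribution.

### B. Evaluation Error

**Theorem V.4.** In the setting of Theorem V.1, let $Q$ be the law of a uniformly chosen transition from a $T$-step simulated rollout of $\pi$. Compute $\hat J$ from (3.2) using Algorithm 1 and $m$ fresh rollouts. With probability at least $1-2\delta$,

$$\big(\hat J-J_{\mathcal P_{te}}(\pi)\big)^2\le C\,T^4\mu^{2T}R_1(L).$$

Conversely, let $T=1$, $S\ge20$ and $m\ge n$. There is a class with $|\mathcal Z|=2$ such that every evaluation method using $n$ real and $m$ simulated episodes has squared error at least $c\gamma^2R_1(1)$, with probability at least $1/4$, on some instance of this setting.

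## VI. Examples and Results

The examples in this section are analytical. They answer three questions.

1. How can data collection hide model mismatch?
2. How much real data can simulation replace?
3. Can the model for the state-action ratio be dropped?

### A. A Confounded Environment

Fix $\kappa\in(0,1/4]$, depending only on $\nu,\mu$, such that $[(1-\kappa)^3,(1+\kappa)^3]\subset[\nu,\mu]$. Let $0<\epsilon\le\kappa/8$ and $\alpha=\epsilon^2/(\kappa(1-\epsilon^2))$. For $\sigma=\pm1$ and $y\in\{\pm1\}^2$, define

$$\zeta_\sigma(y)=(1+\kappa y_1)(1+\sigma\epsilon y_2),\qquad \phi_\sigma(y)=(1+\alpha y_1)(1-\sigma\epsilon y_2)-1.$$

Then $|\phi_\sigma|\le2\epsilon\le\kappa/4$, and

$$(1+\phi_\sigma)\zeta_\sigma=(1-\epsilon^2)(1+\alpha y_1)(1+\kappa y_1). \tag{6.1}$$

The right side does not depend on $\sigma$, and its mean over uniform $y$ is 1. Also, $\zeta_\sigma$ has mean 1 and $\phi_\sigma$ has mean 0. Hence $\phi_\sigma\zeta_\sigma$ has mean 0.

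The MDPs have actions $\{0,1\}$, a set of *active* states, a null state $\dagger$, and four outcome states $y$. An episode starts at an active state or at $\dagger$ and has one transition. Every transition leads to $\dagger$, except under action 0 at an active state.

Each active state $s$ has a *sign* $\sigma$ and a *type* $\xi\in\{-1,0,1\}$. Its dynamics and the real data collection policy are

$$\mathcal P_{tr}(y|s,0)=\frac{1+\xi\phi_\sigma(y)/\kappa}{4},\qquad \mathcal P_{te}(y|s,0)=\zeta_\sigma(y)\mathcal P_{tr}(y|s,0),\qquad \pi_b(0|s)=\frac{1+\kappa\xi}{2}.$$

The means computed above show that both kernels are probability distributions. The policy $\pi_b$ is uniform at $\dagger$, and the simulator runs the uniform policy $\pi$. Thus $g^*$, $\zeta^*$ and $g^*\zeta^*$ all lie in $[\nu,\mu]$.

Write $Q_{\sigma,\xi}=\mathcal P_{tr}(\cdot|s,0)$, and let $P_{\sigma,\xi}$ be the law of the real pair $(a,s')$ at $s$. These laws have four and five support points, each of mass at least $1/20$. Let

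$$\Pi^\sigma_{j,k}=\tfrac12\sum_{\xi=\pm1}Q_{\sigma,\xi}^{\otimes j}\otimes P_{\sigma,\xi}^{\otimes k}.$$

This is the law of $j$ simulated and $k$ real observations at a state of random nonzero type.

**Lemma VI.1.** If $j+k\le1$, then $\Pi^+_{j,k}=\Pi^-_{j,k}$. In general, $|\Pi^+_{j,k}-\Pi^-_{j,k}|\le C2^{j+k}d_k$ pointwise, where $d_0=\epsilon^3$ and $d_k=\epsilon$ for $k\ge1$.

A single visit to such a state therefore reveals nothing about the sign. Repeated simulated visits do reveal something, and we mask them with a few frequently visited states of type 0. Those states leak the sign to the real data, which limits how many we can use. Balancing the two effects produces $nm^3$.

### B. Exchanging Real Data for Simulated Data

Consider two candidates and a small constant target error, with $n$ above a suitable constant.

| Approach | Worst-case requirement |
|---|---|
| Estimate the denominator $g^*$ accurately | $n\gtrsim S$ |
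| Use only real and simulated transitions that share a cell | $nm\gtrsim S$ |
| Optimal (Theorems V.1 and V.2) | $nm^3\gtrsim S^2$ |

For the first two rows, take $Q$ uniform over the cells. Estimating $g^*$ then amounts to learning a distribution on $S$ points, and the expected number of real-simulated pairs sharing a cell is $nm/S$. The last row allows $n=m\asymp\sqrt S$, or constant $n$ with $m\asymp S^{2/3}$.

By Theorem V.4, with $T=1$, two candidates and fixed $\gamma$, a small evaluation error $\varepsilon$ is attainable in the worst case exactly when, up to constants,

$$n\gtrsim\varepsilon^{-2}\quad\text{and}\quad\big(nm\gtrsim S\varepsilon^{-2}\ \text{ or }\ nm^3\gtrsim S^2\varepsilon^{-8}\big).$$

### C. Dropping the Second Class

Let $S$ grow in Theorem V.2 with $n,m$ fixed. The error stays above a constant even when $|\mathcal Z|=2$. Boundedness and realizability of $\zeta^*$ alone therefore give no uniform guarantee from unpaired transitions.

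Once $g^*$ is restricted, enough simulation gives squared $L_2$ error $O(L/n)$. In the tabular model, $m\gtrsim n(S/L)^{2/3}$ suffices. For a finite class, $m\gtrsim n\log|\mathcal G|/L$ suffices.

## VII. Conclusion and Remarks

For bounded ratios, finite candidate classes and independent unpaired transitions, we found the minimax cost of the state-action ratio in two models. In both, that cost can be moved entirely to the simulator, and in the worst case it cannot be removed.

Our guarantees are statistical. The estimators enumerate their classes, and the empirical penalty in Algorithm 1 need not be convex. The evaluation bound retains an exponential factor in the horizon, which we do not claim is optimal. Dependent trajectory data and efficient versions for neural networks remain to be studied.

## Supplementary Materials

If $|W|\le K$ and $0\le\lambda\le1/K$, the inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives

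$$\mathbb Ee^{-\lambda W}\le1-\lambda\mathbb EW+\lambda^2\mathbb EW^2\le\exp(-\lambda\mathbb EW+\lambda^2\mathbb EW^2). \tag{S.1}$$

We write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. This quantity is jointly convex and subadditive over products, and $H$ is a metric that bounds total variation.

### A. Proof of Theorem V.1

**Lemma S.1.** Let $U\sim\mathrm{Poi}(\beta_0)$ and $V\sim\mathrm{Poi}(\beta)$ be independent, with $0<\beta_0\le\beta$. Put $h=\beta_0\min(1,\beta)$. For $t,t'\in[0,1]$,

$$\mathbb Ee^{(t'-t)\min(U,V)}\le\exp\big(h(16t'-t/16)\big).$$

*Proof.* Subtracting $\min(t,t')$ from both parameters reduces the claim to the cases $t'=0$ and $t=0$.

Suppose $t'=0$. Split each of $U,V$ into $k=\lceil\beta\rceil$ independent Poisson parts of equal mean. Corresponding parts are both positive with probability at least $\beta_0\beta/(4k^2)$. The minimum is at least the number of indices where this happens. Since $1-e^{-t}\ge t/2$, the expectation is at most $\exp(-t\beta_0\beta/(8k))\le e^{-th/16}$.

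Suppose $t=0$. If $\beta\ge1$, use $\mathbb Ee^{t'U}\le e^{2\beta_0t'}$. If $\beta<1$, use $e^{t'\min(U,V)}\le1+t'UVe^U$ and $\mathbb E[Ue^U]\le e^e\beta_0\le16\beta_0$. ∎

**Reduction to one cell.** If $n<8\log(4/\delta)$, then $L/n\ge1/16$ and the theorem is trivial. Otherwise, Poisson Chernoff bounds show that the data run out with probability at most $2e^{-n/8}\le\delta/2$. We may therefore analyze batches taken from infinite samples. Their contents are independent across batches and cells.

Fix $\zeta\in\mathcal Z$ and put $u=\zeta-\zeta^*$. Consider a cell of $Q$-mass $q>0$, on which $g^*$ equals $g$. By (3.1), its $P$-mass is $gq$, and its conditional real law has density $\zeta^*$ with respect to its conditional simulated law. Define

$$b=\mathbb E_Q[u\mid\text{cell}],\quad v=\mathbb E_Q[u^2\mid\text{cell}],\quad\beta=m'q,\quad w=q\min(1,\beta).$$

Note that $n'gq\le\beta$. For independent real $z$ and simulated $\tilde z,\tilde z'$ in this cell, the excess losses over $\zeta^*$ in the sums over $\mathcal U$, $\mathcal C$ and $\mathcal N$ are, respectively,

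$$X=\log\frac{\zeta^*(z)}{\zeta(z)},\quad Y=X+u(\tilde z),\quad W=u(\tilde z)(\zeta(\tilde z')-1)+(\zeta^*(\tilde z)-1)u(\tilde z').$$

By (3.1) and (4.1),

$$\mathbb EX\ge\frac v{2\mu}-b,\qquad\mathbb EY\ge\frac v{2\mu},\qquad\mathbb EW=b^2.$$

For a constant $K\ge1$, all three variables are bounded by $K$ and have second moment at most $Kv$. Let $\Delta_{\mathcal C},\Delta_{\mathcal N},\Delta_{\mathcal U}$ be the cell's contributions to $\mathcal L(\zeta)-\mathcal L(\zeta^*)$, including their coefficients. Take a sufficiently small constant $\lambda>0$, with $\lambda K\le1/(4\mu)$.

**Mixed pairs.** By (S.1), $\mathbb Ee^{-\lambda Y}\le e^{-\lambda v/(4\mu)}$. Condition on the number of pairs and apply Lemma S.1:

$$\log\mathbb Ee^{-\lambda\Delta_{\mathcal C}}\le-\frac{\lambda\nu n'wv}{64\mu}. \tag{S.2}$$

**Simulated pairs.** Apply (S.1) and then Lemma S.1, with $t=\lambda\sqrt{n/m}\,b^2$ and $t'=\lambda^2(n/m)Kv$:

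$$\log\mathbb Ee^{-\lambda\Delta_{\mathcal N}}\le-\frac{\lambda\sqrt{nm}\,wb^2}{128}+2\lambda^2Knwv. \tag{S.3}$$

For small $\lambda$, the last term is at most half the magnitude of the bound in (S.2).

**Single real transitions.** By (S.1), $\mathbb Ee^{-\lambda\tau X}-1\le\lambda\tau(|b|-v/(4\mu))$. Put

$$t_+=\lambda\tau n'gq|b|,\qquad t_-=\lambda\tau n'gq\,v/(4\mu).$$

Both lie in $[0,\beta/2]$ for small $\lambda$. The fourth simulated batch misses the cell with probability $e^{-\beta}$. The compound Poisson formula gives

$$\mathbb Ee^{-\lambda\Delta_{\mathcal U}}\le1+e^{-\beta}(e^{t_+-t_-}-1)\le1+t_+e^{-\beta/2}-t_-e^{-3\beta/2}. \tag{S.4}$$

For the last step, use $e^t-1\le te^t$ and treat the two signs of $t=t_+-t_-$ separately.

**Combining the terms.** By (S.2)–(S.4), the logarithm of the cell's exponential moment is at most

$$-cn\big(w+\tau qe^{-3\beta/2}\big)v+\Big[C\tau nqe^{-\beta/2}|b|-c\sqrt{nm}\,wb^2\Big].$$

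We have $q^2e^{-\beta}/w=\max(1,\beta)e^{-\beta}/m'\le1/m'$. Maximizing over $|b|$ therefore bounds the bracket by $C\tau^2(n/m)^{3/2}\le CL/S$.

Index the cells by $i$ and set $V(\zeta)=\sum_i(w_i+\tau q_ie^{-3\beta_i/2})v_i$. Independence and Markov's inequality give

$$\Pr\big(\mathcal L(\zeta)\le\mathcal L(\zeta^*)\big)\le\exp\big(CL-cnV(\zeta)\big).$$

A union bound over $\mathcal Z$ yields $V(\hat\zeta)\le CL/n$ with probability at least $1-\delta/2$.

Since $\min(1,\beta)+\tau e^{-3\beta/2}\ge\tau e^{-3/2}$, it follows that

$$\|\hat\zeta-\zeta^*\|_2^2\le\frac{CL}{n\tau}\le C\Big(\frac Ln+\frac{\sqrt{SL}}{n^{1/4}m^{3/4}}\Big).$$

Also, $q_i^2/w_i=\max(q_i,1/m')$, so Cauchy–Schwarz gives

$$\|\hat\zeta-\zeta^*\|_1^2\le\Big(\sum_iw_iv_i\Big)\Big(\sum_i\frac{q_i^2}{w_i}\Big)\le\frac{CL}n\Big(1+\frac{8S}m\Big).$$

Together with $\|u\|_1\le\|u\|_2\le\mu$, these prove both bounds. ∎

### B. Proof of Lemma VI.1

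Averaging $Q_{\sigma,\xi}$ over $\xi=\pm1$ gives the uniform law. Averaging $P_{\sigma,\xi}$ gives mass $1/2$ to $(1,\dagger)$ and mass $(1+\phi_\sigma(y))\zeta_\sigma(y)/8$ to $(0,y)$. By (6.1), neither average depends on $\sigma$.

Changing $\sigma$ changes each point mass by at most $C\epsilon$. Telescoping the products gives the bound $C(j+k)\epsilon$.

For $k=0$, averaging removes the odd powers of $\xi$:

$$\Pi^\sigma_{j,0}(y^1,\dots,y^j)=4^{-j}\sum_{I\subset[j],\ |I|\text{ even}}\ \prod_{i\in I}\frac{\phi_\sigma(y^i)}\kappa.$$

In an even product we may replace $\phi_-$ by $-\phi_-$, and $|\phi_++\phi_-|=2\alpha$. For $|I|\ge2$, the two products thus differ by at most $|I|(2\alpha/\kappa)(2\epsilon/\kappa)^{|I|-1}\le C\epsilon^3$. Summing over $I$ completes the proof. ∎

### C. Proof of Theorem V.2

We use the environments of Section VI-A. For each simulated episode, we reveal the initial state and the outcome of action 0. The outcome of action 1 is known, so these data can reproduce any adaptive choice of actions.

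**Step 1: from estimation to signs.** Divide the active states into $D$ blocks of $N$ states. Give each block an independent uniform sign, shared by its states. Let $\mathcal Z$ consist of the resulting $2^D$ ratios, which do not depend on the types.

Given $\hat\zeta$, decode the sign of each block by minimizing $\sum_{s,y}|\hat\zeta(s,0,y)-\zeta_\sigma(y)|^p$ over $\sigma$, where $s$ ranges over the block. Since $|\zeta_+-\zeta_-|\ge\epsilon$, a decoding error forces this sum to be at least $cN\epsilon^p$ at the true sign.

Let $F$ be the fraction of wrong signs, and let $\eta\in(0,1]$. If every active state has initial probability at least $\eta/(200DN)$, then

$$\|\hat\zeta-\zeta^*\|_p^p\ge c\eta\epsilon^pF. \tag{S.5}$$

Suppose that flipping any one sign changes the law of the data by at most $1/5$ in total variation. Each sign is then decoded wrongly with probability at least $2/5$. Thus $\mathbb EF\ge2/5$, and $\Pr(F\ge1/10)\ge1/3$. This is Assouad's argument.

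**Step 2: the unconfounded family.** Take $N=1$, all types 0, and $S_0$ uniform on the active states. The simulated data do not depend on the signs. Flipping a sign changes the real data by $H^2\le Cn\epsilon^2/D$.

Choose $\epsilon^2=c\min(1,D/n)$ with $c$ small. Step 1 with $\eta=1$ gives squared error at least $c\min(1,D/n)$, in either norm, with probability at least $1/3$.

**Step 3: the confounded family.** Take $N=\lfloor S/(4D)\rfloor$, so there are $2(DN+5)\le S$ state-action pairs. Put $\bar n=\eta n/D$, $\bar m=\eta m/D$ and $\ell=n/m$. For a small constant $c_0$, assume

$$\bar n\epsilon^2\ge1,\qquad\bar n\bar m\epsilon^2\le c_0N,\qquad\sqrt{\bar n\bar m^3}\,\epsilon^4\le c_0N. \tag{S.6}$$

Set $\theta=\bar m/N$ and $\rho=c_0\theta/(\bar n\epsilon^2)$. Then $\rho\le\theta\le c_0$.

Independently, make each active state *heavy* with probability $\rho$, giving it weight 1 and type 0. Otherwise make it *light*, with weight $\theta$ and a uniform type in $\{\pm1\}$. Give $\dagger$ weight $100m$. Let $\Lambda$ be the total weight, and let $S_0$ be proportional to the weights.

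The expected active weight is at most $2\eta m$. Hence $\Lambda\le200m$ with probability at least $0.98$, and on this event (S.5) applies.

Consider the experiment in which a state of weight $\omega$ independently yields $\mathrm{Poi}(\omega)$ simulated and $\mathrm{Poi}(\ell\omega)$ real observations. Given the instance, these observations in random order are independent samples of sizes $\mathrm{Poi}(\Lambda)$ and $\mathrm{Poi}(\ell\Lambda)$. By Chebyshev's inequality, these sizes are at least $m$ and $n$ except with probability $0.021$. Any estimator can therefore be run in this experiment, outside that event. Given the signs, the data at different states are independent under our prior.

**Step 4: information at one state.** The data at a state of sign $\sigma$ have law $\mathsf F_\sigma=(1-\rho)\mathsf L_\sigma+\rho\mathsf H_\sigma$. On tuples of $j$ simulated and $k$ real observations,

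$$\mathsf L_\sigma=e^{-\theta(1+\ell)}\frac{\theta^{j+k}\ell^k}{j!\,k!}\Pi^\sigma_{j,k},\qquad\mathsf H_\sigma\ge e^{-2}\frac{\ell^k}{j!\,k!}20^{-(j+k)}.$$

Pass through the intermediate law $(1-\rho)\mathsf L_-+\rho\mathsf H_+$. The triangle inequality and joint convexity give

$$H^2(\mathsf F_+,\mathsf F_-)\le2\sum\frac{(\mathsf L_+-\mathsf L_-)^2}{\rho\mathsf H_+}+2\rho H^2(\mathsf H_+,\mathsf H_-).$$

At a heavy state, only real observations depend on the sign, and their expected number is $\ell$. Hence $H^2(\mathsf H_+,\mathsf H_-)\le C\ell\epsilon^2$.

There are at most $5^{j+k}$ tuples for each $(j,k)$. By Lemma VI.1 and $\theta,\ell\le1$, the sum is at most

$$\frac C\rho\sum_{j+k\ge2}\frac{(400\theta^2)^{j+k}\ell^kd_k^2}{j!\,k!}\le\frac{C\theta^4}\rho(\epsilon^6+\ell\epsilon^2).$$

Summing over the $N$ states of a block, its squared Hellinger distance is at most

$$C\Big(\frac{\bar n\bar m^3\epsilon^8+\bar n^2\bar m^2\epsilon^4}{c_0N^2}+c_0\Big)\le3Cc_0\le\frac1{25}.$$

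Here $C$ does not depend on $c_0$, and $c_0$ is chosen to give the last inequality. By Step 1, $\|\hat\zeta-\zeta^*\|_p^p\ge c\eta\epsilon^p$ with prior probability at least $1/3-0.02-0.021>1/4$. The same bound therefore holds for some fixed instance.

**Step 5: parameters.** Let $\Gamma=\sqrt{SD}\,n^{-1/4}m^{-3/4}$. Since $N\ge S/(8D)$, the last two conditions in (S.6) follow from

$$\eta^2\epsilon^2\le cSD/(nm),\qquad\eta\epsilon^2\le c\Gamma.$$

For $p=1$, choose $\eta=1$ and $\epsilon^2=c\min\{1,\Gamma,SD/(nm)\}$. For $p=2$, choose $\epsilon=\kappa/8$ and $\eta=c\min(1,\Gamma)$. The second choice is valid because $\Gamma^2\le SD/(nm)$.

In both cases, $R_p(D)\le C\min\{1,D/n+\eta\epsilon^2\}$. If $\eta\epsilon^2<D/n$, Step 2 proves the theorem. Otherwise the first condition in (S.6) also holds, and Step 4 gives squared error at least $c\eta\epsilon^2\ge cR_p(D)$. ∎

### D. Proof of Theorem V.3

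**Upper bound.** Let $g\in\mathcal G$ be closest to $g^*$, and put

$$\mathcal E=\frac Ln+\frac{\log|\mathcal G|}m+\|g-g^*\|_2^2,\qquad\delta'=\frac\delta{2|\mathcal Z|}.$$

Consider the run for the pair $(\zeta^*,\zeta)$, so that $u=\zeta-\zeta^*$. In sums over $t$, functions are evaluated at the $t$-th simulated transition.

Let $\lambda_0=1/(8B\mu^2)$. Since $|e_t|\le2B\mu$, every update factor lies in $[3/4,5/4]$. At step $t$, the total weight is multiplied by $1+\lambda_0f_te_t/B$. Compare the final weight of $g$ with the total weight, using $a-a^2\le\log(1+a)\le a$ for $|a|\le1/4$:

$$\sum_tge_t\le\frac{\log(2|\mathcal G|)}{\lambda_0}+\frac1{8B}\sum_te_t^2+\frac1B\sum_tf_te_t.$$

Now $e_t^2\le2u^2+2f_t^2$ and $f_te_t\le(u^2-f_t^2)/2$. Therefore

$$\sum_tV_t\le C\log(2|\mathcal G|),\qquad V_t=ge_t+\frac{f_t^2-3u^2}{4B}.$$

The function $f_t$ depends only on earlier transitions. Write $\mathbb E_t$ for expectation given those transitions. For a constant $K$, we have $|V_t|\le K$ and $\mathbb E_tV_t^2\le K(\|u\|_2^2+\|f_t\|_2^2)$.

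Take $\lambda=1/(8BK)$. Iterating (S.1) shows that

$$\mathbb E\exp\sum_t\big(-\lambda V_t+\lambda\mathbb E_tV_t-\lambda^2\mathbb E_tV_t^2\big)\le1.$$

Apply Markov's inequality, divide by $m$, and use $\|\bar f\|_2^2\le\frac1m\sum_t\|f_t\|_2^2$. With probability at least $1-\delta'$,

$$\mathbb E_Q[g(u-\bar f)]+\frac{\|\bar f\|_2^2}{8B}\le\frac{\|u\|_2^2}B+C\mathcal E. \tag{S.7}$$

Condition on simulated data for which (S.7) holds, and put $U=\log(\zeta/\zeta^*)-\bar f$. By (3.1), $\mathbb E_P\bar f=\mathbb E_Q[g^*\bar f]$. Since $\nu/(2\mu)=4/B$, inequality (4.2) gives

$$\mathbb E_PU\le-\frac4B\|u\|_2^2+\mathbb E_Q[g(u-\bar f)]+\|g-g^*\|_2\big(\|u\|_2+\|\bar f\|_2\big).$$

The last term is at most $\|u\|_2^2/B+\|\bar f\|_2^2/(16B)+C\mathcal E$. With (S.7), this yields

$$\mathbb E_PU\le-\frac2B\|u\|_2^2-\frac{\|\bar f\|_2^2}{16B}+C\mathcal E.$$

After enlarging $K$, we also have $|U|\le K$ and $\mathbb E_PU^2\le K(\|u\|_2^2+\|\bar f\|_2^2)$. Apply (S.1) to the real sample with $\lambda=1/(16BK)$, followed by Markov's inequality. Except with further probability $\delta'$,

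$$\mathcal T(\zeta^*,\zeta)\le-\|\zeta-\zeta^*\|_2^2/B+C\mathcal E.$$

By a union bound, this holds for every $\zeta\in\mathcal Z$ with probability at least $1-\delta$.

Replacing $u$ by $-u$ exchanges the weights of $h$ and $-h$ and negates each $f_t$. Thus $\mathcal T$ is antisymmetric, and

$$\|\hat\zeta-\zeta^*\|_2^2/B-C\mathcal E\le\mathcal T(\hat\zeta,\zeta^*)\le\max_\zeta\mathcal T(\hat\zeta,\zeta)\le\max_\zeta\mathcal T(\zeta^*,\zeta)\le C\mathcal E.$$

**Lower bound.** If $M<625$ or $\log M/m\le D/n$, use the unconfounded family of Part C with $\mathcal G=\{1\}$.

Otherwise set $\epsilon=\kappa/8$ and $\eta=\min\{1,\log M/(4m)\}$. Let the active states be $\{\pm1\}^M$, with total initial mass $\eta$ spread uniformly, and put the remaining mass on $\dagger$. All active states share one uniform sign $\sigma$. For a uniform hidden index $j\in[M]$, state $s$ has type $s_j$. There are two possible transition ratios and $M$ possible state-action ratios.

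Define a reference experiment with the same initial distribution. At an active state, it draws each simulated observation from $\Pi^\sigma_{1,0}$ and each real observation from $\Pi^\sigma_{0,1}$, independently. By Lemma VI.1, this experiment does not depend on $\sigma$.

Given $(\sigma,j)$, an active episode has likelihood ratio $1+s_j\psi$ against the reference. Here $|\psi|\le1$, and $\psi$ depends only on $\sigma$, the environment and the observation. Other episodes have likelihood ratio 1. Under the reference, the product of the episode likelihood ratios for $j$ and $j'$ has mean 1 if $j\ne j'$, and at most $1+\eta$ if $j=j'$.

For either sign, the mixture over $j$ therefore has $\chi^2$ divergence from the reference at most

$$(1+\eta)^{n+m}/M\le M^{-1/2}\le1/25.$$

Each mixture is within total variation $1/10$ of the reference, so the two are within $1/5$ of each other. Step 1 of Part C, with one block, gives squared $L_2$ error at least $c\eta$ with probability at least $1/3$. ∎

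### E. Proof of Theorem V.4

**Upper bound.** For $t\le T$, telescoping gives

$$\Big|\prod_{k<t}\hat\zeta(z_k)-\prod_{k<t}\zeta^*(z_k)\Big|\le\mu^{T-1}\sum_{k<T}|\hat\zeta(z_k)-\zeta^*(z_k)|.$$

Given $\hat\zeta$, the bias of $\hat J$ is thus at most $T^2\mu^{T-1}\|\hat\zeta-\zeta^*\|_1$. Each weighted return is bounded by $(T+1)\mu^T$. By Hoeffding's inequality, the squared sampling error is at most $CT^2\mu^{2T}\min(1,L/m)$ with probability at least $1-\delta$. Theorem V.1 completes the bound.

**Lower bound.** Use Part C with $D=p=\eta=1$. Give outcome state $y$ reward $y_2$, and all other states reward 0. Over uniform $y$, the mean of $\zeta_\sigma y_2$ is $\sigma\epsilon$. By (6.1), the mean of $\phi_\sigma\zeta_\sigma y_2$ is $-\sigma\epsilon$. Hence

$$J_{\mathcal P_{te}}(\pi)=\frac{\gamma\sigma\epsilon}2\sum_{s\text{ active}}S_0(s)\Big(1-\frac{\xi_s}\kappa\Big).$$

In both families, any guess of $\sigma$, including the sign of $\hat J$, is wrong with probability at least $2/5$. For the confounded family this refers to the Poisson experiment.

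In the unconfounded family, the value is $\gamma\sigma\epsilon/2$. This proves the claim whenever Step 5 selects that family. It also covers $N<200/\kappa^2$, since $S$ is then bounded and $R_1(1)\le C/n$.

In the remaining case, let $\omega_s$ be the weights of the active states. They sum to at least $m$. The sum $\sum_s\omega_s\xi_s$ has mean zero and variance at most $m^2/N$, so its magnitude exceeds $\kappa m/2$ with probability at most $0.02$. Outside this event, and when $\Lambda\le200m$,

$$\sigma J_{\mathcal P_{te}}(\pi)\ge\gamma\epsilon/800.$$

The evaluation error is therefore at least $\gamma\epsilon/800$ with prior probability at least $2/5-0.02-0.02-0.021>1/4$. Since $\epsilon^2\ge cR_1(1)$, the claim holds for some fixed instance. ∎
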